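# Sharp Sample Complexity of Robust Reinforcement Learning with Total Variation Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (RMDP) evaluates a policy under the worst model near a nominal one. Panaganti and Kalathil bounded the number of simulator samples that robust empirical value iteration (REVI) needs for a total variation (TV) uncertainty set. Later work found the optimal order up to logarithmic factors. We determine the minimax number of samples per state-action pair with no logarithmic gap, for every discount factor and every radius. We also find its **exact leading constant** at high accuracy, in the limits of high confidence, many states, or (if the radius is not too small) many actions. The constant is explicit, and unmodified REVI attains it. It shows that TV robustness can make learning strictly harder than in the non-robust problem, by a factor approaching $64/27$.

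## 1 Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. The RMDP framework (Iyengar, 2005; Nilim and El Ghaoui, 2005) accounts for this by letting an adversary move each transition distribution within a ball of radius $c$. When the center of the ball can only be sampled, the basic question is: *exactly how many samples does an $\epsilon$-optimal robust policy cost?*

Consider $S$ states, $A$ actions and discount factor $\gamma$, and put
$$H=\frac1{1-\gamma},\qquad L=\frac1{1-\gamma(1-c)}\asymp\min\{H,1/c\}.$$
For TV balls, Theorem 1 of Panaganti and Kalathil (2022) shows that $\tilde O(SH^4/\epsilon^2)$ samples per state-action pair suffice. Shi et al. (2023) reduced this to $\tilde O(H^2L/\epsilon^2)$ for small $\epsilon$ and gave a lower bound matching up to logarithms. We go from the order of the sample complexity to its asymptotic value.

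| Result | Samples per pair | Gap to the lower bound |
|---|---|---|
| Panaganti and Kalathil (2022) | $\tilde O(SH^4/\epsilon^2)$ | polynomial |
| Shi et al. (2023) | $\tilde O(H^2L/\epsilon^2)$ | logarithmic |
| Corollary 1(a) | $\Theta\big(\gamma^2(1-c)H^2L\log(SA/\delta)/\epsilon^2\big)$ | universal constant |
| Corollary 1(b) | $(1+o(1))\,\kappa\Lambda/\epsilon^2$ | $1+o(1)$ |

Here $\delta$ is the failure probability, and $\kappa$ and $\Lambda$ are given in (1) and (3).

**Our contributions:**

(1) We prove a finite-sample guarantee for REVI with leading term $\kappa\Lambda/\epsilon^2$. It assumes nothing about action gaps, minimum transition probabilities or uniqueness of the worst-case model.

(2) We prove a finite-sample lower bound with the same leading term.

(3) We solve the extremal problem behind the constant. Among all robust chains of any size, a two-state chain has the largest relevant variance.

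### 1.1 Related Work

**Robust RL:** The closest work is Shi et al. (2023), who identified the role of $\min\{H,1/c\}$. Other finite-sample analyses include Yang et al. (2022), Clavier et al. (2023) for $L_p$ balls, Wang et al. (2026) for KL balls, and Yang, Chen and Chi (2026) for average-reward TV problems. These results concern orders of growth, not leading constants.

**Other related works:** For non-robust MDPs, Zurek and Chen (2026) established the order $H^3\log(SA/\delta)/\epsilon^2$, with upper constant $37^2$. Our Lemma 4 builds on their Bellman residual bracketing, which refines the absorbing MDP of Agarwal et al. (2020). We use it to approximate the residuals by independent variables, since bounding each residual separately loses the constant.

The total variance argument and the self-loop hard instance go back to Azar et al. (2013). Writing a TV worst case through a minimum and a conditional value-at-risk is standard (Jiang and Guan, 2018). For $c=0$, the quantity in Proposition 1(a) is the asymptotic variance of policy evaluation (Khamaru et al., 2021). The two branches of $\Lambda$ correspond to the classical error exponent for orthogonal signals (Gallager, 1968).

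**Notations:** $\|\cdot\|$ is the sup-norm and $\circ$ is the entrywise product. For a measure $p$, we write $pf=\sum_sp(s)f(s)$. Squares of vectors and inequalities between vectors are entrywise. The letter $C$ denotes a universal constant that may change between occurrences.

## 2 Preliminaries: Robust Markov Decision Process

Let $S,A\ge2$, $\gamma\in(0,1)$ and $c\in[0,1)$. Rewards $r(s,a)\in[0,1]$ are known and the nominal model $P^o$ is unknown. As in Panaganti and Kalathil (2022), policies are deterministic.

**Uncertainty set:** We take $\mathcal P=\otimes_{s,a}\mathcal P_{s,a}$, where $\mathcal P_{s,a}$ consists of the distributions $p$ with $\frac12\|p-P^o_{s,a}\|_1\le c$. Let $\sigma_{\mathcal B}(f)=\min_{p\in\mathcal B}pf$.

**Robust values:** The optimal robust value $V^*$ is the unique solution of
$$V(s)=\max_a\{r(s,a)+\gamma\sigma_{\mathcal P_{s,a}}(V)\}.$$
The robust value $V^\pi$ is the unique solution of the same equation with $a=\pi(s)$ (Iyengar, 2005). A policy is $\epsilon$-optimal if $\|V^*-V^\pi\|\le\epsilon$.

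We write $m=1-c$ and $\beta=\gamma m$. Then
$$L=\frac1{1-\beta},\qquad cL\le1,\qquad 1+\gamma cH=\frac HL .$$

## 3 Algorithm and Sample Complexity

### 3.1 Robust Empirical Value Iteration (REVI) Algorithm

The algorithm is that of Panaganti and Kalathil (2022).

1. Draw $N$ independent next states from each $P^o_{s,a}$. Let $\widehat{\mathcal P}_{s,a}$ be the TV ball of radius $c$ around their empirical distribution $\widehat P_{s,a}$.
2. Starting from $Q_0=0$, repeat $K$ times: $V_k=\max_aQ_k(\cdot,a)$ and $Q_{k+1}(s,a)=r(s,a)+\gamma\sigma_{\widehat{\mathcal P}_{s,a}}(V_k)$.
3. Output a policy $\pi_K$ that is greedy for $Q_K$.

### 3.2 Sample Complexity

The discount factor and the radius enter through
$$\kappa=\frac{H^2}{L^2}\,\kappa_0,\qquad \kappa_0=\max_{0\le y\le1-c}\frac{\gamma^2y(1-y)}{(1-\gamma y)^4}.\tag{1}$$
Using $1-y\le1-\gamma y$ for the upper bound and $y=m/(2-\beta)$ for the lower bound gives
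$$\gamma^2mL^3/16\le\kappa_0\le\gamma^2mL^3.\tag{2}$$

Put $t=\log(S/\delta)$ and $j=\log A$. The problem size and the confidence enter through
$$\Lambda=\begin{cases}4\log(SA/\delta),&j\le t,\\ 2(\sqrt t+\sqrt j)^2,&j>t.\end{cases}\tag{3}$$
Equivalently,
$$\sqrt{\Lambda/2}=\max\{x_1+x_2:\ x_1^2\le t,\ x_1^2+x_2^2\le t+j\}.\tag{4}$$
In particular, $\max\{4t,2(t+j)\}\le\Lambda\le4(t+j)$. The remainder term involves
$$J=\begin{cases}\min\{\log S,\ L\log A\},&L^2\le H,\\ \min\{\log(SA),\ L\log A\},&L^2>H.\end{cases}$$
The first case applies whenever $c\ge\sqrt{1-\gamma}$.

**Theorem 1 (TV Uncertainty Set).** *There is a universal constant $C_0$ with the following property. Let $\tau\in(0,1]$, $\delta\in(0,1)$ and $0<\epsilon\le\tau\beta H/C_0$. If*
$$K\ge L\log\frac{C_0HL}{\tau^2\epsilon}\qquad\text{and}\qquad N\ge\frac{\kappa}{\epsilon^2}\Big((1+\tau)\Lambda+\frac{C_0J}{\tau^2}\Big),$$
*then $\|V^*-V^{\pi_K}\|\le\epsilon$ with probability at least $1-\delta$.*

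**Remark 1.** Apply the theorem with $\tau=1$ at accuracy $\epsilon/C_0$. It shows that
$$O\big(\gamma^2(1-c)H^2L\log(SA/\delta)/\epsilon^2\big)$$
samples per pair suffice for every $\epsilon\le\beta H$. This covers the whole nontrivial range, because maximizing the immediate reward is already $\beta H$-optimal (Lemma 1).

**Remark 2.** The maximizer in (1) is $y=\min\{1-c,z/\gamma\}$, where $z$ is the positive root of $2z^2+(2-3\gamma)z=\gamma$ (see Appendix B.2). When $L^2\le H$, this gives $\kappa=\gamma^2c(1-c)H^2L^2$.

## 4 Can Any Algorithm Do Better?

Consider all procedures, possibly randomized, that see $N$ samples from each pair and output a deterministic policy. Let $N^\star$ be the least $N$ for which some procedure is $\epsilon$-optimal with probability at least $1-\delta$ on every instance $(P^o,r)$.

**Theorem 2 (Lower Bound).** *If $\delta\le\min\{1/2,S/2000\}$ and $\epsilon\le\beta H/320$, then*
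$$N^\star\ge\Big(1-\frac{160\,\epsilon}{\beta H}\Big)\frac{\kappa}{\epsilon^2}\big(\sqrt\Lambda-\sqrt{32}\big)^2 .$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) Up to universal constants, $N^\star\asymp\gamma^2(1-c)H^2L\log(SA/\delta)/\epsilon^2$.*

*(b) Along any sequence of parameters with $\epsilon/(\beta H)\to0$ and $J/\log(SA/\delta)\to0$,*
$$N^\star=(1+o(1))\,\frac{\kappa\Lambda}{\epsilon^2},$$
*and REVI attains this value.*

*Proof.* Part (a) follows from Remark 1, (2) and Theorem 2, since $\Lambda\ge4\log4000>33$. In part (b), $J\ge\log2$ forces $\Lambda\to\infty$. Combine Theorem 2 with Theorem 1, letting $\tau\to0$ slowly enough. ∎

The condition on $J$ holds in each of the following limits, and $\gamma$ may vary in all of them:

- $\delta\to0$, with $S$ and $A$ fixed.
- $S\to\infty$, with $A$ and $L$ bounded.
- $A\to\infty$, with $S$ fixed and $c\ge\sqrt{1-\gamma}$.

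**Remark 3 (Comparison with non-robust RL).** At the level of orders, TV robustness never increases the sample complexity (Shi et al., 2023). The exact complexity is not monotone in the radius. If $c=x(1-\gamma)$ and $\gamma\to1$, then
$$\frac\kappa{H^3}\to(1+x)^2\max_{z\ge x}\frac z{(1+z)^4}=\begin{cases}\frac{27}{256}(1+x)^2,&x\le1/3,\\[2pt] x/(1+x)^2,&x\ge1/3.\end{cases}$$
Thus, in the setting of Corollary 1(b), robust learning is strictly harder than non-robust learning for $0<x\le7$. The ratio peaks at $64/27$, when $c=1-\gamma$.

## 5 Sample Complexity Analysis

We reduce the problem to horizon $L$, find the largest variance an instance can have, and replace the Bellman errors by independent variables. All proofs are in Appendix B.

### 5.1 Reduction to a shorter horizon

For a distribution $p$, let $\mathcal Q(p)$ be the set of distributions $q$ with $mq\le p$, and let $\varphi_p(f)=\min_{q\in\mathcal Q(p)}qf$. We write $\mathcal Q_{s,a}$ and $\varphi_{s,a}$ when $p=P^o_{s,a}$. Let $U^*$ solve
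$$U(s)=\max_a\{r(s,a)+\beta\varphi_{s,a}(U)\},$$
and fix a policy $\pi^*$ attaining the maximum. Define $U^\pi$ by setting $a=\pi(s)$. Define $\widehat U$ and its action values $\widehat Q$ by replacing $P^o$ with $\widehat P$. All these functions take values in $[0,L]$.

**Lemma 1.** *We have $V^\pi=U^\pi+\gamma cH\min_sU^\pi(s)$, and likewise for $V^*$. Hence*
$$\|V^*-V^\pi\|\le(H/L)\|U^*-U^\pi\|.$$
*A policy that is greedy for $r$ is $\beta H$-optimal. Moreover, $\widehat U(s)-\widehat Q(s,\pi_K(s))\le\iota:=2\beta^KL$ for all $s$.*

A *profile* $(\pi,q)$ is a policy together with a stochastic matrix whose rows satisfy $q_s\in\mathcal Q_{s,\pi(s)}$. Its resolvent $G=(I-\beta q)^{-1}$ is nonnegative with row sums $L$. When $G$ acts on a function of $(s,a)$, that function is evaluated at $a=\pi(s)$. Define
$$w_{s,a}(f)^2=\frac1L\max_{q\in\mathcal Q_{s,a}}\mathrm{Var}_q(f)+\frac{\|f\|^2}{L^2}.$$

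**Lemma 2.** *Fix a profile and a vector $k\ge0$. Suppose that $f-\beta qf\ge-k$, or that $f-\beta qf\le k$. With $B=\|f\|+\|Gk\|$,*
$$G\,w(f)^2\le25B^2/L\qquad\text{and}\qquad G\,w(f)\le5B.$$
*For $f=U^*$, these bounds hold with $B=3L$ for every profile.*

### 5.2 The extremal variance

The relevant one-step variance is the nonnegative quadratic form
$$v(q,f)=\gamma\beta\,qf^2-(\beta qf)^2=\gamma^2m\big[\mathrm{Var}_q(f)+c(qf)^2\big].$$

**Proposition 1.** *Let $q$ be any stochastic matrix and $G=(I-\beta q)^{-1}$. Let $W=G\rho$ with $0\le\rho\le1$, and put $v(s)=v(q_s,W)$. For every state $s_0$:*

*(a) $\sum_sG(s_0,s)^2v(s)\le\kappa_0$.*

*(b) If $L^2\le H$, then $L\sum_sG(s_0,s)v(s)\le\kappa_0$.*

### 5.3 From Bellman errors to independent errors

Fix $\theta\in(0,1/3]$ and a real number $n\in(0,N]$. Set
$$\ell=\log\frac{28SA}{\theta\delta},\qquad \eta=\sqrt{\frac{L\ell}{mn}},\qquad \Xi_{s,a}(f)=\beta\big(\varphi_{\widehat P_{s,a}}(f)-\varphi_{s,a}(f)\big).$$
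Fix an ordering of the states along which $U^*$ is nondecreasing. Let $mq^*_{s,a}$ be the first $m$ units of mass of $P^o_{s,a}$ in this ordering. Then $q^*_{s,a}$ attains $\varphi_{s,a}(U^*)$. Put $v^*_{s,a}=v(q^*_{s,a},L-U^*)$.

**Lemma 3.** *Fix $(s,a)$.*

*(a) For every $x\ge0$, $\ \mathbb P\big(|\Xi(U^*)|>\sqrt{2v^*x/n}+\gamma Lx/n\big)\le3e^{-x}$.*

*(b) There is a universal $C_1$ such that, if $\eta\le1$, then for deterministic $f,f'$,*
$$\mathbb P\big(|\Xi(f)-\Xi(f')|>C_1\beta\eta\,w(f-f')\big)\le e^{-\ell}.$$

Write $\xi=\Xi(\widehat U)$, $\zeta=\Xi(U^*)$ and $D=\widehat U-U^*$. The error of REVI is driven by $\xi$, whose entries are dependent. The entries of $\zeta$ are independent.

**Lemma 4.** *If $\eta\le1$, then with probability at least $1-\delta/4$, at every pair $(s,a)$,*
$$|\zeta|\le C_1\beta\eta\,w(U^*),\qquad|\xi-\zeta|\le C_1\beta\eta\big(\theta w(U^*)+w(D)\big).$$

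Combining these results gives the estimate behind Theorem 1.

**Proposition 2.** *There is a universal $\theta_0\in(0,1/3]$ such that, if $\eta\le\theta\le\theta_0$ and $\iota\le\theta\beta\eta$, then with probability at least $1-\delta$,*
$$\|U^*-U^{\pi_K}\|\le\sqrt{\kappa_0/n}\,\Big((1+C\theta)\sqrt\Lambda+C\sqrt{J\log(1/\theta)}\Big).$$

## 6 Conclusion and Future Work

For TV uncertainty, REVI is minimax optimal up to a universal constant, and asymptotically exactly optimal in the regimes of Corollary 1(b). We have not determined the leading constant when $J$ is comparable to $\log(SA/\delta)$. Our results concern a common radius, equal sample sizes and deterministic policies. Adaptive sampling or stochastic policies may lower the cost. The constants for chi-square and KL sets are also left open.

# Appendix

## A Useful Technical Results

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Let $Y$ be an average of $N$ i.i.d. centered variables with variance at most $v$ and absolute value at most $b$. Then, for $x\ge0$,
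$$\mathbb P\big(Y>\sqrt{2vx/N}+bx/(3N)\big)\le e^{-x}.$$
Integrating both tails gives $(\mathbb E|Y|^\ell)^{1/\ell}\le C\big(\sqrt{v\ell/N}+b\ell/N\big)$ for $\ell\ge1$.

**Diameter of $\mathcal Q(p)$.** For $q,q'\in\mathcal Q(p)$ we have $m(q-q')\le p-mq'$. The right side is nonnegative with mass $c$. So the TV distance between $q$ and $q'$ is at most $\min\{1,c/m\}\le2c\le2/L$, and
$$|(q-q')f|\le\frac{2(\max f-\min f)}L\le\frac{4\|f\|}L.\tag{5}$$

## B Proof of the Theorems

### B.1 Reduction and total variance

**Proof of Lemma 1.** A distribution $p'$ is within TV distance $c$ of $p$ exactly when $\sum_s\min\{p(s),p'(s)\}\ge m$. This holds exactly when $p'=mq+c\nu$ for some $q\in\mathcal Q(p)$ and some distribution $\nu$. Therefore
$$\sigma_{\mathcal P_{s,a}}(f)=m\varphi_{s,a}(f)+c\min f.$$
Substitution shows that $U^\pi+\gamma cH\min U^\pi$ solves the equation for $V^\pi$, and likewise for $V^*$. The norm bound follows from $1+\gamma cH=H/L$.

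If $\pi$ is greedy for $r$, then $U^*-U^\pi\le\beta L$, so $\pi$ is $\beta H$-optimal.

By induction, $Q_k$ differs by a constant from the $k$th value iterate for $\widehat Q$ started at zero. That iterate is within $\beta^kL$ of $\widehat Q$ and has the same greedy policies. This proves the last claim. ∎

**Proof of Lemma 2.** Let $g=f-\beta qf$. Replacing $f$ by $-f$ if necessary, assume $g\ge-k$. Then $G|g|\le G(g+2k)\le2B$. Also,
$$\beta^2\mathrm{Var}_q(f)=\beta^2qf^2-(f-g)^2\le\beta(\beta qf^2-f^2)+2f\circ g.$$
Since $G(\beta qf^2-f^2)=-f^2$, we get $\beta^2G\,\mathrm{Var}_q(f)\le4B^2$. If $\beta<1/2$, we use instead $G\,\mathrm{Var}_q(f)\le L\|f\|^2\le2B^2$. In both cases $G\,\mathrm{Var}_q(f)\le16B^2$.

By (5), every $q'\in\mathcal Q_{s,\pi(s)}$ satisfies
$$\mathrm{Var}_{q'}(f)\le q'(f-q_sf)^2\le\mathrm{Var}_{q_s}(f)+8\|f\|^2/L.$$
Thus $Gw(f)^2\le(16+8+1)B^2/L$, and Cauchy–Schwarz gives $Gw(f)\le5B$.

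Finally, (5) gives $U^*(s)\ge\beta\varphi_{s,\pi(s)}(U^*)\ge\beta q_sU^*-2$. So $k=2$ is admissible for $U^*$. ∎

### B.2 Proof of Proposition 1

*1) Part (a) for $c=0$.* Here $\beta=\gamma$. The substitution $u=\gamma(1-y)/(1-\gamma y)$ gives
$$k_\gamma:=\kappa_0/H^3=\max_{0\le u\le1}u(1-u)^2(\gamma-u)\ge\tfrac{27}{256}\gamma^2,$$
where the inequality uses $u=\gamma/4$.

Write $|\mu|_v^2=\sum_s\mu(s)^2v(s)$ and $F=H^{-3}\max_s|G(s,\cdot)|_v^2$. We must show $F\le k_\gamma$. Since $F$ is convex in $\rho$, we may assume $\rho$ is $\{0,1\}$-valued. Let $s_0$ attain the maximum. Replacing $\rho$ by $1-\rho$ leaves $v$ unchanged, so assume $\rho(s_0)=1$. Put
$$d=G(s_0,\cdot)/H,\qquad d_0=d(s_0),\qquad x=d\rho,\qquad u=1-x,\qquad\nu(s)=d(s)v(s)/H.$$
Then $d$ is a distribution, $d_0\ge1-\gamma$, $W(s_0)=Hx$ and $F=\sum_sd(s)\nu(s)$.

We need two estimates. First, because $\rho$ is $\{0,1\}$-valued,
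$$v=\gamma^2qW^2-(W-\rho)^2=\gamma(\gamma qW^2-W^2)+\gamma H\rho-(H\rho-W)^2/H.$$
Apply $G(s_0,\cdot)$ and keep only the $s_0$ term of the last square. This gives
$$\sum_s\nu(s)\le\gamma xu-d_0u^2.\tag{6}$$

Second, $G(s_0,\cdot)=\mathbf 1_{s_0}+\gamma q_{s_0}G$, and $|q_{s_0}G|_v^2\le H^3F$ by convexity. Hence
$$H^3F\le\gamma^2H^3F+\big(2G(s_0,s_0)-1\big)v(s_0).$$
Since $G(s_0,s_0)\le H$, we have $2G(s_0,s_0)-1\le(1+\gamma)G(s_0,s_0)$. Rearranging gives
$$F\le\nu(s_0).\tag{7}$$

Let $d_*=\max_sd(s)$. Then $F\le d_*\sum_s\nu(s)-(d_*-d_0)\nu(s_0)$. By (6) and (7),
$$F\le\frac{d_*u(\gamma x-d_0u)}{1+d_*-d_0}.$$
With $d_*$ and $x$ held fixed, the right side is fractional-linear in $d_0$, hence monotone on $[1-\gamma,d_*]$. We bound its two endpoint values.

- At $d_0=d_*$ it equals $z(\gamma x-z)$, where $z=d_*u$. If $x\le1/2$, this is at most $\gamma^2/16\le k_\gamma$. If $x>1/2$, then $d_*\le\max\{x,u\}=x$, so $z=u'(1-u')$ for some $u'\in[0,u]$. The value is then at most $u'(1-u')^2(\gamma-u')\le k_\gamma$.

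- The other endpoint is needed only if the actual $d_0$ is smaller than $d_*$. In that case $d_*\le\max\{x-d_0,u\}\le\max\{\gamma-u,u\}$. Write the last maximum as $\gamma\lambda$. Since $u\le\gamma$, we have $\lambda\in[1/2,1]$. The endpoint value is
$$\frac{d_*\,u(\gamma-u)}{\gamma+d_*}\le\gamma^2\frac{\lambda^2(1-\lambda)}{1+\lambda}\le\frac8{81}\gamma^2\le k_\gamma.$$

*2) Part (a) for general $c$.* Let $M=\beta q$ and $\gamma'\in[\beta,1)$. Complete $M/\gamma'$ to a stochastic matrix by adding an absorbing state with reward zero. Step 1 with discount $\gamma'$ gives
$$\sum_sG(s_0,s)^2\big[\gamma'MW^2-(MW)^2\big](s)\le\max_{0\le z\le\gamma'}g_{\gamma'}(z),\qquad g_{\gamma'}(z)=\frac{z(\gamma'-z)}{(1-z)^4}.$$
Note that $\kappa_0=\max_{0\le z\le\beta}g_\gamma(z)$. The derivative of $g_{\gamma'}$ has the sign of $\gamma'-\Gamma(z)$, where
$$\Gamma(z)=\frac{2z(1+z)}{1+3z}.$$
This function is increasing and satisfies $z\le\Gamma(z)<1$ on $[0,1)$.

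If $\gamma\le\Gamma(\beta)$, then $g_\gamma$ peaks in $[0,\beta]$, and $\gamma'=\gamma$ proves the claim. Otherwise take $\gamma'=\Gamma(\beta)<\gamma$, so that $g_{\gamma'}$ peaks at $\beta$. Since $MW^2\le\beta L^2$ and $\sum_sG(s_0,s)^2\le L^2$,
$$\sum_sG(s_0,s)^2v(s)\le g_{\gamma'}(\beta)+(\gamma-\gamma')\beta L^4=g_\gamma(\beta)\le\kappa_0.$$

*3) Part (b).* Let $z=MW$, whose entries lie in $[0,L-1]$. Put $\psi=\gamma L^2-(L-1)^2$ and $\Theta=\psi z-z^2$. Using $W=\rho+z$,
$$\Theta-M\Theta-v=M\big[\psi\rho+z^2-\gamma(\rho+z)^2\big].$$
Each entry of the bracket is concave in $\rho$ for fixed $z$, and it is nonnegative at $\rho=0$. It is nonnegative at $\rho=1$ because $\gamma(1+z)^2-z^2$ increases on $[0,H-1]$ and equals $\psi$ at $z=L-1$. Hence $Gv\le\Theta$.

If $L^2\le H$, then $\psi=2L-1-L^2/H\ge2(L-1)$. So $\psi z-z^2$ increases on $[0,L-1]$, and
$$L\Theta\le L(L-1)(\psi-L+1)=g_\gamma(\beta)\le\kappa_0.\qquad∎$$

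### B.3 Concentration Results

**Proof of Lemma 3.** Write $p=P^o_{s,a}$ and $\hat p=\widehat P_{s,a}$. Given an ordering of the states, let $mq$ and $m\hat q$ be the first $m$ units of mass of $p$ and $\hat p$. They attain $\varphi_p(f)$ and $\varphi_{\hat p}(f)$ for every $f$ that is nondecreasing in this ordering.

We have $mq=\chi\circ p$, where $\chi$ equals $1$ before a threshold state, lies in $[0,1]$ at that state, and vanishes after it. The signed measure $\mu=m\hat q-\chi\circ\hat p$ has mass $(p-\hat p)\chi$ and is a difference of two initial segments of $\hat p$. So it is either nonnegative and supported at or after the threshold, or nonpositive and supported at or before it. For every vector $g$ and constant $b$,
$$\beta(\hat q-q)g=\gamma(\hat p-p)[\chi\circ(g-b)]+\gamma\mu(g-b).\tag{8}$$

(a) Take $g=U^*$ and $q=q^*$, and call the first term on the right of (8) $Z_b$. Let $\alpha$ be the value of $U^*$ at the threshold, and let $\bar u=q^*U^*$. Then $\bar u\le\alpha\le L$.

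- Taking $b=\alpha$ gives $\Xi(U^*)\ge Z_\alpha$.
- If $\hat p\chi\le m$, then $\mu\ge0$, and $b=L$ gives $\Xi(U^*)\le Z_L$.
- If $\hat p\chi>m$, then $(\chi\circ\hat p)/(\hat p\chi)\in\mathcal Q(\hat p)$. So $\Xi(U^*)\le mZ_{\bar u}/(\hat p\chi)\le\max\{Z_{\bar u},0\}$.

For $b\in[\bar u,L]$, the centered summands of $Z_b$ are bounded by $2\gamma L$ and have variance at most $v(q^*,b-U^*)\le v^*$. Apply Bernstein's inequality to $-Z_\alpha$, $Z_L$ and $Z_{\bar u}$, and use $n\le N$.

(b) Let $g=f-f'$. Split the segment from $f'$ to $f$ into finitely many deterministic pieces, on each of which one ordering sorts all the vectors. Then $\Xi(f)-\Xi(f')$ is a deterministic convex combination of variables $Y=\beta(\hat q-q)g$. By (8) with $b=qg$,
$$|Y|\le\gamma\big|(\hat p-p)[\chi\circ(g-qg)]\big|+2\gamma\|g\|\,|(\hat p-p)\chi|.$$
The summands of these two averages have variances at most $\gamma^2m\mathrm{Var}_q(g)$ and $4\gamma^2mc\|g\|^2$. Both are at most $4\gamma^2mLw(g)^2$. The centered summands are bounded by $4\gamma Lw(g)$. Therefore
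$$(\mathbb E|Y|^\ell)^{1/\ell}\le C\beta(\eta+\eta^2)w(g).$$
Minkowski's inequality transfers this bound to the convex combination, and Markov's inequality gives the claim. ∎

**Proof of Lemma 4.** Fix $(s,a)$ and condition on the samples of all other pairs. For $u\in[0,L]$, let $f_u$ solve the empirical optimality equation with the action value at $(s,a)$ frozen at $u$. This vector is now deterministic.

For $u\le u'$, the vectors $f_u$ and $f_u+u'-u$ are a subsolution and a supersolution of the equation for $u'$. Hence $0\le f_{u'}-f_u\le u'-u$. Also, $f_{\hat u}=\widehat U$ at $\hat u=\widehat Q(s,a)$. Define
$$R(u)=u-r(s,a)-\beta\varphi_{s,a}(f_u),\qquad\widehat R(u)=u-r(s,a)-\beta\varphi_{\widehat P_{s,a}}(f_u).$$
The function $R$ is deterministic and continuous, and $\widehat R$ is strictly increasing. Moreover, $R(u)-\widehat R(u)=\Xi(f_u)$, $\widehat R(\hat u)=0$ and $R(\hat u)=\xi$.

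Put $b_0=C_1\beta\eta w(U^*)$ and $b(u)=C_1\beta\eta w(f_u-U^*)$. Take a grid of $[-b_0,b_0]$ that includes the endpoints, has mesh at most $\theta b_0$, and has at most $3/\theta$ points. For each grid point $z$, define
$$u_z^+=\min\{u:R(u)\ge z+b(u)\},\qquad u_z^-=\max\{u:R(u)\le z-b(u)\},$$
whenever these compact sets are nonempty. These points are deterministic. By Lemma 3(b), outside an event of probability at most $7e^{-\ell}/\theta=\delta/(4SA)$, we have $|\zeta|\le b_0$ and $|\Xi(f_u)-\zeta|\le b(u)$ at all of them.

Let $z$ be the smallest grid point with $z\ge\zeta$, and suppose that $\xi>z+b(\hat u)$. Then $u=u_z^+$ exists and $u\le\hat u$. It follows that
$$\Xi(f_u)=R(u)-\widehat R(u)>z+b(u)\ge\zeta+b(u).$$
The strict inequality holds by assumption if $u=\hat u$, and because $\widehat R(u)<0$ otherwise. This is a contradiction, so $\xi\le\zeta+\theta b_0+b(\hat u)$.

The points $u_z^-$ give the lower bound in the same way. A union bound over pairs completes the proof. ∎

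### B.4 Proof of Theorem 1

**Proof of Proposition 2.** Work on the event of Lemma 4, and put $\mathcal E=\beta L\eta$. By the hypotheses and (2),
$$\mathcal E\le\theta L,\qquad L\iota\le\theta\mathcal E,\qquad\sqrt{\kappa_0\ell/n}\le\mathcal E\le4\sqrt{\kappa_0\ell/n}.$$

*1) A bound up to constants.* Let $X$ be the supremum of $\|G|\xi|\|$ over profiles with policy $\pi^*$ or $\pi_K$. Define the nonnegative gaps
$$h(s,a)=U^*(s)-r(s,a)-\beta\varphi_{s,a}(U^*),\qquad\hat h(s,a)=\widehat U(s)-\widehat Q(s,a).$$
Then $h=0$ along $\pi^*$, $\hat h\le\iota$ along $\pi_K$, and
$$D(s)=\hat h(s,a)-h(s,a)+\xi_{s,a}+\beta\big(\varphi_{s,a}(\widehat U)-\varphi_{s,a}(U^*)\big).$$
The last difference lies between $q'_{s,a}D$ and $q^*_{s,a}D$, where $q'_{s,a}$ attains $\varphi_{s,a}(\widehat U)$. Consequently,
$$D\ge\xi+\beta q'D\ \text{ along }\pi^*,\qquad D\le\iota+\xi+\beta q^*D\ \text{ along }\pi_K.\tag{9}$$
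This gives $\|D\|\le X+L\iota$.

By (5) and (9), Lemma 2 applies to $D$ for every profile with policy $\pi^*$ or $\pi_K$, with $k=|\xi|+\iota+4\|D\|/L$. Thus $Gw(D)\le30(X+L\iota)$. Lemma 4 now gives $X\le C\beta\eta(L+X+L\iota)$. For small enough $\theta_0$ we conclude that, for all these profiles,
$$X+\|D\|\le C\mathcal E,\qquad G|\xi-\zeta|\le C\theta\mathcal E.\tag{10}$$

*2) Linearizing the loss.* Let $(\pi^*,q^1)$ be the profile with rows $q'$. Let $(\pi_K,q^2)$ be a profile whose rows attain $\varphi(U^{\pi_K})$. Denote their resolvents by $G_1$ and $G_2$.

By (9), $-D\le-G_1\xi$. Along $\pi_K$ we have $\widehat U\le\iota+r+\xi+\beta q^2\widehat U$, so $\widehat U-U^{\pi_K}\le G_2\xi+L\iota$. Adding these inequalities and using (10),
$$\|U^*-U^{\pi_K}\|\le C\mathcal E,\qquad U^*-U^{\pi_K}\le G_2\zeta-G_1\zeta+C\theta\mathcal E.\tag{11}$$

*3) Transferring the variance bound.* Fix $i\in\{1,2\}$ and work along the corresponding policy. Each row of $q^i$ is a minimizer for a vector within $C\mathcal E$ of $U^*$. By (5),
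$$0\le\Delta:=(q^i-q^*)U^*\le C\mathcal E/L.$$
Let $U_i=G_ir$ and $F=U^*-U_i$. Then $F-\beta q^iF=h-\beta\Delta$. We have $\|F\|\le C\mathcal E$, by $h=0$ when $i=1$ and by (11) when $i=2$. Lemma 2 with $k=\Delta$ gives
$$G_i\,v(q^i,F)\le\gamma^2mL\,G_iw(F)^2\le C\gamma^2m\mathcal E^2.$$

Put $W=L-U^*$. Since $U^*\ge0$, the distribution $q^*$ also minimizes the mean of $(U^*)^2$. Hence $(q^*-q^i)W^2\le2L\Delta$. Also, $q^*W\ge q^iW\ge0$. Using $W=(L-U_i)-F$, we obtain
$$v^*\le v(q^i,W)+2\gamma^2mL\Delta\le(1+\theta)\,v(q^i,L-U_i)+\frac2\theta v(q^i,F)+2\gamma^2mL\Delta.$$
Applying $LG_i$ to the last two terms gives at most $C\gamma^2m(L\mathcal E^2/\theta+L^2\mathcal E)\le C\theta\kappa_0$.

Fix $s_0$, and view $d_i=G_i(s_0,\cdot)$ as a measure on state-action pairs. Since $L-U_i=G_i(1-r)$ and $d_i\le L$, Proposition 1 yields
$$\sum d_i^2v^*\le(1+C\theta)\kappa_0,\tag{12}$$
$$L\sum d_iv^*\le(1+C\theta)\kappa_0\qquad\text{if }L^2\le H.\tag{13}$$
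In all cases $v^*\le\gamma^2mL(w(U^*)^2+1)$, so Lemma 2 and Cauchy–Schwarz give
$$\Big(\sum d_i\sqrt{v^*}\Big)^2\le L\sum d_iv^*\le C\kappa_0.\tag{14}$$

*4) Normalizing the noise.* Define $T_{s,a}\ge0$ by $|\zeta|=\sqrt{2v^*T/n}+\gamma LT/n$. These variables are independent, and $\mathbb P(T>x)\le3e^{-x}$ by Lemma 3(a). With probability at least $1-\delta/4$, all of them are at most $\ell$. Since $\gamma L^2\ell/n=\eta\mathcal E$, (11) then gives
$$(U^*-U^{\pi_K})(s_0)\le\sqrt{2/n}\;\Sigma+C\theta\mathcal E,\qquad\Sigma=\sum|d_2-d_1|\sqrt{v^*T}.\tag{15}$$
The measures $d_i$ depend on the data. We bound $\Sigma$ in two ways, each on an event that involves only the variables $T$.

*5) First bound on $\Sigma$.* Let $k=\lceil2L\log(1/\theta)\rceil$. Let $d_i'$ be the part of $d_i$ coming from the first $k$ terms of the series $\sum_l(\beta q^i)^l$. The rest has mass $\beta^kL\le\theta^2L$. By Cauchy–Schwarz and (14), it contributes at most $C\theta\sqrt{\kappa_0\ell}$ to $\Sigma$.

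Let $\bar P(s,s')=\sum_aP^o_{s,a}(s')$. Since $\beta q^i\le\bar P$,
$$d_i'(s,a)\le\bar d(s):=\sum_{l<k}\bar P^{\,l}(s_0,s).$$
Define deterministic weights and a threshold by
$$\omega_{s,a}=\min\Big\{1,\frac{\bar d(s)}{\theta L}\Big\},\qquad\ell_0=\log\frac6{\theta^3}+\min\{\log(SA),k\log A\}.$$
As $\sum_{s,a}\bar d(s)\le kA^k$ and $k/L\le2/\theta$, we have $3e^{-\ell_0}\sum\omega\le\theta$. Integrating the tail of $T$ gives
$$\mathbb E\,e^{(1-\theta)\omega(T-\ell_0)_+}\le1+3e^{-\ell_0}\omega/\theta.$$
The product of these expectations over all pairs is at most $e$. By independence, Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum\omega(T-\ell_0)_+\le\frac{t+2}{1-\theta}\qquad\text{for every }s_0.$$

Because $d_1',d_2'\ge0$, we have, with $0/0=0$,
$$\frac{(d_2'-d_1')^2}{\omega}\le\sum_{i=1}^2\frac{d_i'^2}\omega\le\sum_{i=1}^2\big(d_i^2+\theta Ld_i\big).$$
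Use $\sqrt T\le\sqrt{\ell_0}+\sqrt{(T-\ell_0)_+}$ and apply Cauchy–Schwarz with weights $\omega$ to the second part. By (12) and (14),
$$\Sigma\le\sqrt{\kappa_0}\Big((1+C\theta)\sqrt{2(t+2)}+C\sqrt{\ell_0}+C\theta\sqrt\ell\Big).\tag{16}$$

*6) Second bound on $\Sigma$, when $L^2\le H$.* The measures $(d_1-d_2)_+$ and $(d_2-d_1)_+$ have disjoint supports, and the first is supported on the graph of $\pi^*$. By (13) and Cauchy–Schwarz,
$$\Sigma\le(1+C\theta)\sqrt{\kappa_0}\,\max_{z,z'}\big(\sqrt{T_z}+\sqrt{T_{z'}}\big).$$
Here $z$ ranges over the $S$ pairs on that graph, and $z'$ over all pairs different from $z$.

Let $\ell_1=\log(36S/\theta^2)$. We have $\mathbb Ee^{(1-\theta)T}\le3/\theta$. Two union bounds show that, with probability at least $1-\delta/2$, all such $z,z'$ satisfy
$$T_z\le t+\ell_1,\qquad(1-\theta)(T_z+T_{z'})\le t+j+\ell_1.$$
The numbers $\sqrt{((1-\theta)T_z-\ell_1)_+}$ and $\sqrt{((1-\theta)T_{z'}-\ell_1)_+}$ are then feasible in (4). Hence
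$$\Sigma\le(1+C\theta)\sqrt{\kappa_0}\,\big(\sqrt{\Lambda/2}+2\sqrt{\ell_1}\big).\tag{17}$$

*7) Conclusion.* Use (17) if $L^2\le H$ and $J=\log S$, and use (16) otherwise. The corresponding threshold $\ell_1$ or $\ell_0$ is at most $CJ\log(1/\theta)$. Substitute into (15), using $4t\le\Lambda$ and $\ell\le\Lambda+\log(28/\theta)$. This gives the stated bound. The total failure probability is at most $\delta/4+\delta/4+\delta/2$. ∎

**Proof of Theorem 1.** Squaring the bound of Proposition 2 and applying Lemma 1 gives
$$\|V^*-V^{\pi_K}\|^2\le\frac\kappa n\big((1+C_2\theta)\Lambda+C_2J/\theta^2\big)$$
for a universal constant $C_2\ge1/\theta_0$. Choose
$$\theta=\tau/C_2,\qquad n=\frac\kappa{\epsilon^2}\big((1+\tau)\Lambda+C_0J/\tau^2\big)\le N.$$
The right side is then at most $\epsilon^2$, provided $C_0\ge C_2^3$.

It remains to check the hypotheses of Proposition 2. For large $C_0$,
$$\ell\le n\epsilon^2/\kappa\le(8+C_0)\ell/\tau^2.$$
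By (2), this implies
$$\frac{\tau\epsilon}{\beta H\sqrt{8+C_0}}\le\eta\le\frac{4\epsilon}{\beta H}.$$
The condition on $\epsilon$ therefore gives $\eta\le\theta$. Since $\beta^K\le e^{-K/L}$, the condition on $K$ gives $\iota\le2\tau^2\epsilon/(C_0H)$. This is at most $\theta\beta\eta$ once $C_0\ge2C_2\sqrt{8+C_0}$. ∎

### B.5 Proof of Theorem 2

*1) The instances.* Let $y_1$ attain the maximum in (1), and put $v_1=y_1(1-y_1)$. Set
$$\epsilon'=\frac{\epsilon L}H,\qquad\vartheta=\frac{32\epsilon}{\beta H}\le\frac1{10},\qquad h=\frac{(1+2\vartheta)\epsilon'(1-\gamma y_1)^2}\gamma,\qquad y_0=y_1-h.$$
By (2) and $1-\gamma y_1\ge1/L$,
$$\frac h{v_1}=\frac{(1+2\vartheta)\gamma\epsilon'}{\kappa_0(1-\gamma y_1)^2}\le\vartheta.$$
Hence $y_0>0$ and $1-\gamma y_0\le(1+\vartheta)(1-\gamma y_1)$. Also, $|y(1-y)-v_1|\le\vartheta v_1$ for $y\in[y_0,y_1]$.

One state is absorbing with reward $1$. The other $S-1$ states have reward $0$. At each of them, an action either stays in place or moves to the absorbing state. One *good* action stays with probability $y_0$, and all other actions stay with probability $y_1$.

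If $\pi$ stays at such a state $s$ with probability $y\le m$, then $U^\pi(s)=\gamma yU^\pi(s)+\gamma(m-y)L$. Thus
$$U^\pi(s)=L-\frac1{1-\gamma y}.$$
A wrong action at $s$ lowers this value by
$$\frac{\gamma h}{(1-\gamma y_0)(1-\gamma y_1)}\ge\frac{1+2\vartheta}{1+\vartheta}\,\epsilon'>\epsilon'.$$
That state minimizes both $U^*$ and $U^\pi$, so Lemma 1 gives $V^*(s)-V^\pi(s)>\epsilon$. An $\epsilon$-optimal policy must therefore choose every good action.

*2) The Bayes rule.* Choose the good actions independently and uniformly. The posterior factorizes over states. At each state it is maximized by an action with the fewest observed self-loops. Break ties by adding an independent uniform variable on $(0,1)$ to each count, and call the result the *score*.

Let $p_{\rm err}$ be the probability that the good action at a given state does not have the lowest score. If some procedure succeeds with probability $1-\delta$ on every instance, then $(1-p_{\rm err})^{S-1}\ge1-\delta$. Since $\delta\le1/2$,
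$$p_{\rm err}\le\frac{2\delta}{S-1}\le4e^{-t}.\tag{18}$$

*3) Change of measure.* Let $\mathbb P_y$ be the law of a score when the staying probability is $y$, and put
$$I=\frac{Nh^2}{2(1-\vartheta)v_1}=\frac{(1+2\vartheta)^2}{1-\vartheta}\cdot\frac{N\epsilon^2}{2\kappa}.$$
Take $y,y'\in[y_0,y_1]$ with $|y-y'|=\lambda h$. Under $\mathbb P_y$, the variable $\log(d\mathbb P_y/d\mathbb P_{y'})$ has mean $N\,\mathrm{kl}(y,y')$, where $\mathrm{kl}$ is the Bernoulli relative entropy. By Taylor's theorem this mean is at most $\lambda^2I$. The variance is
$$Ny(1-y)(\operatorname{logit}y-\operatorname{logit}y')^2\le2\,\frac{1+\vartheta}{1-\vartheta}\,\lambda^2I\le4\lambda^2I.$$
Suppose $x\ge2+\lambda\sqrt I$. By Chebyshev's inequality, the variable is at most $(x-2)^2+4(x-2)=x^2-4$ with probability at least $3/4$. Consequently,
$$\mathbb P_y(E)=\tfrac12\quad\Longrightarrow\quad\mathbb P_{y'}(E)\ge\tfrac14e^{4-x^2}.\tag{19}$$

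*4) Conclusion.* The maximizer in (4) is given by $x_1^2=\min\{t,(t+j)/2\}$ and $x_2^2=t+j-x_1^2$. It satisfies $x_2^2\ge j$. Since $S/\delta\ge2000$ and $A\ge2$, it also satisfies $x_2\ge x_1>2$.

Suppose that $\sqrt I\le x_1+x_2-4$. Let
$$y=y_0+\frac{x_1-2}{x_1+x_2-4}\,h,$$
and let $z$ be the median of the continuous law $\mathbb P_y$.

By (19), the good action scores above $z$ with probability at least $\frac14e^{4-x_1^2}$. Each other action scores below $z$ with probability at least $\frac14e^{4-x_2^2}\ge2e^{-x_2^2}$. So at least one of them does so with probability at least
$$\tfrac12\min\{1,2(A-1)e^{-x_2^2}\}\ge\tfrac12e^{j-x_2^2}.$$
By independence,
$$p_{\rm err}\ge\frac{e^4}8\,e^{j-x_1^2-x_2^2}=\frac{e^4}8\,e^{-t}>4e^{-t},$$
which contradicts (18).

Therefore $\sqrt I>\sqrt{\Lambda/2}-4>0$. The theorem follows from the definition of $I$ and the inequality $(1-\vartheta)/(1+2\vartheta)^2\ge1-5\vartheta$. ∎
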